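# Integrality Gap of the Whip Formulation for the Minimum Edge Blocker Dominating Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum edge blocker dominating set problem (EBDP) asks for the least number $\beta$ of edge deletions that raise the weighted domination number of an $n$-vertex graph to a given target. Mahdavi Pajouh, Walteros, Boginski and Pasiliao modeled it with so-called whip inequalities. This paper studies how far $\beta$ can lie above the value $\lambda$ of their linear relaxation. For unweighted graphs, we prove that $\beta\le 2\lambda+2n\ln\ln n+O(n)$ and that neither coefficient 2 can be lowered. For weighted graphs, we prove that $\beta=O(n\sqrt\lambda)$ and that this order is attained. We then show that a weighted form of the whip inequalities restores the factor 2, up to an additive $O(n^{3/2}\sqrt{\ln n})$. Finally, for unweighted uniform random graphs with growing average degree and target $\lceil\rho n\rceil$, where $0<\rho<1$ is fixed, we show that $\beta/\lambda$ tends to $2-\rho$ in probability.

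**Keywords:** network interdiction, dominating set, whip inequalities, integrality gap, fractional bondage number

## 1 Introduction

Exact algorithms for network interdiction often rest on a formulation with one constraint for each response of the defender. When such an algorithm stops with a large optimality gap, it may not yet have generated the right constraints, or all of the constraints together may give a poor bound. The first situation calls for better separation and the second for a different formulation. In this paper, we study the bound given by all the constraints in the formulation of Mahdavi Pajouh et al. (2015) for the *minimum edge blocker dominating set problem (EBDP)*.

### 1.1 Problem description and motivation

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m\ge1$ edges, degrees $d(v)$, maximum degree $\Delta$, and positive vertex weights $w_v$. Write $W(D)=\sum_{v\in D}w_v$, and let $\gamma^{\mathbf w}(G)$ be the least weight of a dominating set. Given $0<r\le W(V)$, the optimal value of EBDP is
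$$\beta=\min\{|S| : S\subseteq E,\ \gamma^{\mathbf w}(G-S)\ge r\}.$$
In an *unweighted* instance all weights equal one, we write $\gamma$ for $\gamma^{\mathbf w}$, and we take $r$ to be an integer.

A *whip* $H$ of a dominating set $D$ consists of one edge $H(v)$ from $v$ to $D$ for each $v\notin D$. Let $\kappa(D,r)$ be the least number of vertices that must be added to $D$ to reach weight $r$. In an unweighted instance, $\kappa(D,r)=\max\{r-|D|,0\}$. Writing $z(F)=\sum_{e\in F}z_e$, the *whip inequalities* are
$$z(H)\ge\kappa(D,r)\qquad\text{for every dominating set }D\text{ and every whip }H\text{ of }D. \tag{1}$$
A 0–1 vector satisfies (1) exactly when it represents a feasible solution to EBDP (Mahdavi Pajouh et al., 2015, Proposition 2). Define
$$\lambda=\min\{z(E): \mathbf z\in[0,1]^E\text{ satisfies (1)}\}.$$
The $r$-critical-whip inequalities of that paper give the same relaxation (see its Theorem 2 and Section 3.3).

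On unweighted graphs with $n\ge r+2$, every $r$-critical-whip inequality induces a facet. Yet the branch-and-cut algorithm built on these inequalities left gaps of up to about 50% on random graphs with only 25 vertices. This raises the question addressed here: *how well does $\lambda$ approximate $\beta$?*

### 1.2 Previous work and our contributions

For unweighted graphs and $r=\gamma(G)+1$, the value $\beta$ is the bondage number (Fink et al., 1990). In this case $\lambda$ is the fractional bondage number of Chvátal and Cook (1990), who also used whips; see the survey by Xu (2013). The values of $\beta$ for unweighted complete graphs follow from Vizing (1965). Hamada et al. (2026) showed that the bondage problem is $\Sigma_2^p$-complete.

Mahdavi Pajouh et al. (2015) introduced general targets and weights, and studied facets of the associated polytope. Wei and Walteros (2022) analyzed covering formulations for a wider class of interdiction games. Altner et al. (2010) established integrality gaps for maximum flow interdiction, and Gupta et al. (2014) used randomized rounding to select demands that are expensive to cover. We are not aware of an earlier analysis of the gap of (1) for general $r$.

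Several of our tools are standard: the random dominating set argument (Alon and Spencer, 2016), dependent rounding (Gandhi et al., 2006), the "Occam's razor" union bound (Blumer et al., 1987), and a second moment calculation of the kind used by Wieland and Godbole (2001).

In Section 2, we show that on unweighted graphs $\beta$ is within $O(n\ln n)$ of the cost of isolating $r$ vertices, and $\lambda$ is equally close to the convex envelope of that cost. Section 3 contains the main result: unweighted instances satisfy
$$\beta\le2\lambda+2n\ln\ln n+O(n),$$
and both coefficients 2 are best possible. Section 4 shows that with weights the worst-case order of $\beta$ is $n\sqrt\lambda$, and gives inequalities that recover the factor 2 with a larger additive term. Section 5 determines the limiting gap on unweighted random graphs and gives a lower bound on the size of branch-and-cut trees. Section 6 concludes.

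## 2 Fractional solutions and vertex isolation bounds

We view a fractional solution as a distribution over the neighborhoods that each vertex may keep.

**Definition 1** *Let $\mathbf z\in[0,1]^E$. A state of a vertex $v$ is a pair $(v,t)$ with $t\in[0,1)$. Its set and size are*
$$A(v,t)=\{v\}\cup\{u: uv\in E,\ z_{uv}\le t\},\qquad a(v,t)=|A(v,t)|.$$
*A set $D\subseteq V$ misses the state if $D\cap A(v,t)=\emptyset$. The set of states missed by $D$ is denoted by $M(D)$.*

Integrals over states mean $\sum_v\int_0^1\cdot\,dt$, and the corresponding measure $\nu$ is called *mass*. An edge $uv$ is absent from a mass $z_{uv}$ of the states of each endpoint. Hence
$$\int\bigl(d(v)+1-a\bigr)=2z(E), \tag{2}$$
and the integrand is nonnegative.

**Lemma 1** *For every $D\subseteq V$, there is a dominating set $D^+$ with a whip $H$ such that*
$$W(D)+\int_{M(D)}w_v=W(D^+)+\sum_{v\notin D^+}w_vz_{H(v)}.$$
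*In particular, if the instance is unweighted and $\mathbf z$ satisfies (1), then*
$$|D|+\nu(M(D))\ge r\qquad\text{for all }D\subseteq V. \tag{3}$$

*Proof.* Let $D^+$ consist of $D$ and all vertices that $D$ does not dominate. For $v\notin D^+$, let $H(v)$ be an edge from $v$ to $D$ with the smallest value of $z$. The missed mass at $v$ is $0$ if $v\in D$, is $1$ if $v\in D^+\setminus D$, and is $z_{H(v)}$ otherwise. ∎

For $R\subseteq V$, let $c(R)$ be the number of edges meeting $R$. Let $\iota(k)=\min_{|R|=k}c(R)$ be the least cost of isolating $k$ vertices, and let $\hat\iota$ be the lower convex envelope of $\iota$ on $[0,n]$.

**Theorem 1** *Let $\Lambda=n(1+\ln(1+2m/n))$. Every unweighted instance satisfies*
$$\iota(r)-\Lambda\le\beta\le\iota(r)\qquad\text{and}\qquad\hat\iota(r)-\Lambda\le\lambda\le\hat\iota(r).$$

*Proof.* The incidence vector of the edges meeting a $k$-set satisfies $z(H)\ge k-|D|$ for every whip. Taking $k=r$, or a convex combination of such vectors with mean size $r$, gives the two upper bounds.

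For the lower bounds, we first show that every $\mathbf z\in[0,1]^E$ satisfying (1) has
$$\mu r-\int(\mu-a)_+\le\Lambda\qquad\text{for all }\mu\ge0. \tag{4}$$
This is clear if $\mu\le1$. Otherwise, put each vertex in $D$ independently with probability $q=\ln\mu/\mu$. Taking expectations in (3) gives $r\le\int(q+(1-q)^a)$. The left side of (4) is therefore at most $\int\varphi(a)$, where
$$\varphi(x)=\mu q+\mu(1-q)^x-(\mu-x)_+.$$
We have $\varphi(1)=1$, and $\varphi(x)\le1+\ln\mu$ for $x\ge\mu$. Since $\varphi$ is convex on $[1,\mu]$, it follows that $\varphi(x)\le1+\ln x$ for all $x\ge1$. Now (4) follows from $a\le d(v)+1$ and Jensen's inequality.

Let $\mathbf z$ represent an optimal set $S$, so that $a(v,t)=d_{G-S}(v)+1$. Let $R$ consist of the $r$ vertices with the smallest values of $a$, and let $\mu$ be the largest of these values. Then (4) reads $\sum_{v\in R}(d_{G-S}(v)+1)\le\Lambda$. Hence $\iota(r)\le c(R)\le\beta+\Lambda$.

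Next, let $\mathbf z$ attain $\lambda$, and let $\mu\ge0$ be the slope of a supporting line of $\hat\iota$ at $r$. For $R_t=\{v:a(v,t)<\mu\}$,
$$\hat\iota(r)\le c(R_t)+\mu(r-|R_t|)\le|\{e:z_e>t\}|+\mu r-\sum_v(\mu-a(v,t))_+.$$
Integrating over $t$ and using (4) gives $\hat\iota(r)\le\lambda+\Lambda$. ∎

**Remark 1** *Decomposing a vector $\mathbf y$ into its level sets shows that*
$$\hat\iota(r)=\min\Bigl\{\sum_{uv\in E}\max\{y_u,y_v\} : \mathbf y\in[0,1]^V,\ \sum_vy_v=r\Bigr\}.$$
*Thus, on unweighted graphs, a linear program with $O(n+m)$ variables and constraints reproduces the bound of all whip inequalities to within $\Lambda$.*

## 3 Integrality gap on unweighted graphs

Since $\max\{y_u,y_v\}\ge(y_u+y_v)/2$, the value $2\hat\iota(r)$ is at least the sum of the $r$ smallest degrees, which is at least $\iota(r)$. Theorem 1 therefore gives $\beta\le2\lambda+O(n\ln n)$. In this section, we reduce the additive term to its optimal size.

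### 3.1 Upper bound

The rounding below isolates some vertices and only shrinks the neighborhoods of the others. It uses the following case of the dependent rounding theorem of Gandhi et al. (2006). For every $\mathbf y\in[0,1]^V$, there is a random set $R\subseteq V$ such that
$$\Pr(v\in R)=y_v,\qquad |R|\ge\Bigl\lfloor\sum_vy_v\Bigr\rfloor\text{ always},\qquad\Pr(T\subseteq R)\le\prod_{v\in T}y_v\ \text{ for all }T\subseteq V. \tag{5}$$

**Theorem 2** *Every unweighted instance satisfies*
$$\beta\le2\lambda+2n\ln\bigl(1+\ln(\Delta+1)\bigr)+3n.$$

*Proof.* Let $\mathbf z$ attain $\lambda$, and put
$$L=1+\ln(\Delta+1),\qquad x=\ln(2L^2),\qquad K=\frac{x+1}{1-e^{-x}}.$$
Since $x>1.7$, we have $K=x+1+\frac{x+1}{e^x-1}\le2\ln L+2.5$. It suffices to prove $\beta\le2\lambda+Kn+n/2$.

If $\int a\le Kn$, then (2) gives $\beta\le m\le\lambda+Kn/2$. Otherwise, take states in order of increasing size until the integral of $a$ over them equals $Kn$. Call these states *small* and the rest *large*. There is an integer $\mu$ with $1\le\mu\le\Delta+1$ such that small states have $a\le\mu$ and large states have $a\ge\mu$. Let $y_v$ be the mass of the small states of $v$, and let $Y=\sum_vy_v$.

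*The deletion set.* Draw $R$ as in (5). Given $R$, choose a uniformly random large state independently for each $v\notin R$, and let $A_v$ be its set. Let $S$ contain all edges meeting $R$ and, for each $v\notin R$, all edges from $v$ to $V\setminus A_v$. By (2),
$$\mathbb E|S|\le\int_{\rm small}d(v)+\int_{\rm large}(d(v)+1-a)\le2\lambda+Kn. \tag{6}$$

Call $D\subseteq V$ a *transversal* if it meets $A_v$ for every $v\notin R$, and let $\tau$ be the least size of a transversal. A dominating set of $G-S$ contains the isolated vertices $R$, and its other vertices form a transversal. Thus
$$\gamma(G-S)\ge|R|+\tau. \tag{7}$$

Put $\ell=1+\ln\mu\le L$ and $s=n\ell/\mu$. Since $(1+\ln\mu)/\mu$ decreases on $[1,n]$, we have $1+\ln n\le s\le n$. Selecting each vertex with probability $\ln\mu/\mu$ and then adding one vertex for each unmet $A_v$ gives a transversal of expected size at most $s$. Hence $\tau\le s$ in every outcome.

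*Small transversals miss little mass.* Fix $D\subseteq V$, and let $f(D)$ be the mass of the large states that it misses. Let $\pi_v$ be the fraction of the large states of $v$ that it misses, with $\pi_v=0$ if there are no such states. Expanding the product and applying (5) gives
$$\Pr(D\text{ is a transversal})=\mathbb E\prod_v\bigl(1-\pi_v+\pi_v\mathbf 1_{v\in R}\bigr)\le\prod_v\bigl(1-\pi_v(1-y_v)\bigr)\le e^{-f(D)}.$$
There are at most $(en/s)^s\le e^{s\ell}$ sets of size at most $s$. So, with probability at least $1-e^{-s\ell}\ge1-1/n$, every transversal $D$ of size at most $s$ satisfies
$$f(D)\le2s\ell\le2L^2n/\mu. \tag{8}$$
Among the outcomes with this property, fix one that minimizes $|S|$. By (6), it has $(1-1/n)|S|\le2\lambda+Kn$. Since $|S|\le m\le n^2/2$, we get $|S|\le2\lambda+Kn+n/2$.

*Feasibility.* Let $D$ be a minimum transversal in this outcome. Add each vertex to $D$ independently with probability $1-e^{-x/\mu}\le x/\mu$. The added vertices miss a state of size $a$ with probability $e^{-xa/\mu}$. For a large state this is at most $e^{-x}$. For a small state it is at most $1-(1-e^{-x})a/\mu$, by convexity. Taking expectations in (3) and using (8),
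$$r\le\tau+\frac{xn}{\mu}+e^{-x}\,\frac{2L^2n}{\mu}+Y-(1-e^{-x})\frac{Kn}{\mu}=\tau+Y.$$
As $r$ and $\tau$ are integers, $r\le\tau+\lfloor Y\rfloor\le\tau+|R|$. By (7), $S$ is feasible. ∎

### 3.2 Matching lower bounds

We need one fact about random bipartite graphs. Its proof is given in the Appendix.

**Claim 1** *Let $X$ and $Z$ be disjoint sets with $|X|\le k$ and $|Z|=h$, and join each pair in $X\times Z$ independently with probability $p\in(0,1)$. Let $s$ be a positive integer with $s^2<h$, and put $\alpha=(1-p)^s$. If $k\alpha/(1-\alpha)\le s\ln(h/s^2)$, then with probability at least $1/e$ some $s$ vertices of $Z$ dominate $X$.*

**Theorem 3** *The following statements hold for unweighted instances.*

(a) *For $G=K_n$ and $r=\lceil\sqrt n\rceil$, we have $\beta\ge(1-o(1))n^{3/2}$ and $\lambda\le(\frac12+o(1))n^{3/2}$.*

(b) *For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, there is an $n$-vertex instance with $\lambda\le n$ and $\beta>(2-\varepsilon)n\ln\ln n$.*

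Part (a) shows that the coefficient of $\lambda$ in Theorem 2 is optimal. Part (b) shows that the coefficient of $n\ln\ln n$ is optimal, even if $2\lambda$ is replaced by an arbitrary constant multiple of $\lambda$.

*Proof.* (a) Here $\iota(r)=r(2n-r-1)/2$ and $\hat\iota(r)\le rm/n$. Apply Theorem 1.

(b) Set $p=1/\ln n$ and $b=-\ln(1-p)$, so that $b\ge p$ and $b\sim p$. Define
$$K=(2-\varepsilon)\ln\ln n,\qquad\delta=\varepsilon/4,\qquad h=\lceil n^{\delta/20}\rceil,\qquad k=\lceil21Kn^{1/8}\rceil,$$
$$r=\Bigl\lfloor\frac1b\ln\frac{pn^{1/4}}2\Bigr\rfloor,\qquad s_1=\Bigl\lceil\frac1b\ln n^{1/8}\Bigr\rceil,\qquad s_2=\Bigl\lceil\frac1b\ln\frac{kK}{\ln^3n}\Bigr\rceil.$$
Each of $r,s_1,s_2$ is $\Theta(\ln^2n)$. Also $b(r-s_1-s_2)=2\ln\ln n-2\ln K+O(1)$, so
$$r-s_1-s_2=(2-o(1))\ln n\,\ln\ln n. \tag{9}$$

*The graph.* Partition $V$ into sets $I,B,U$ with $|I|=\lceil\sqrt n\rceil$ and $|B|=\lfloor n^{3/4}\rfloor$. Make $B\cup U$ a clique and $I$ an independent set. Include all edges between $I$ and $B$, and include each edge between $I$ and $U$ independently with probability $p$. Fix in advance $\lfloor|U|/h\rfloor$ disjoint *blocks* of $h$ vertices in $U$. With probability tending to one, the following properties hold.

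(i) Every vertex of $I$ has at least $(1-n^{-1/3})p|U|$ neighbors in $U$.

(ii) For every $D\subseteq V$ with $|D|<r$, at least $\frac12|I|e^{-b|D|}$ vertices of $I\setminus D$ have no neighbor in $D\cap U$.

(iii) For every $X\subseteq I$ with $|X|\le k$, at least $n/(4h)$ blocks contain $s_2$ vertices that dominate $X$.

Property (i) follows from the Chernoff bound.

In (ii), the count is binomial with mean at least $(|I|-r)e^{-b|D|}\ge n^{1/4}$. So (ii) fails for a given $D$ with probability $\exp(-\Omega(n^{1/4}))$, and there are only $\exp(O(\ln^3n))$ choices of $D$.

For (iii), note that $ke^{-bs_2}\le(\ln^3n)/K$, while $s_2\ln(h/s_2^2)=\Theta(\ln^3n)$. By Claim 1, the blocks succeed independently, each with probability at least $1/e$. So (iii) fails for a given $X$ with probability $\exp(-\Omega(n/h))$, and there are only $\exp(O(n^{1/7}))$ choices of $X$.

Fix a graph with all three properties.

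*The fractional solution.* Put $z_e=n^{1/4}/|I|$ on the edges between $I$ and $B$, and $z_e=0$ elsewhere. Then $z(E)\le n$. Let $H$ be a whip of a dominating set $D$ with $|D|<r$. The whip edge of every vertex counted in (ii) goes to $B$. Hence
$$z(H)\ge\tfrac12n^{1/4}e^{-b|D|}\ge p^{-1}e^{b(r-|D|)}\ge r-|D|,$$
which proves $\lambda\le n$.

*Integer solutions.* Let $S\subseteq E$ have $|S|\le Kn$. We construct a dominating set of $G-S$ with fewer than $r$ vertices in four steps.

*Step 1.* If each vertex of some set has at least half of a set $Z$ in its closed neighborhood, then $O(\ln n)$ greedily chosen vertices of $Z$ dominate that set. With $Z=B\cup U$, this applies in $G-S$ to all but $O(K)$ vertices of $B\cup U$, and we select those exceptions themselves. With $Z=B$, it applies to every vertex of $I$ that keeps at least half of its edges to $B$. Thus $O(\ln n)$ vertices dominate everything outside a set $X\subseteq I$ with $|X|\le2Kn/|B|\le3Kn^{1/4}$.

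*Step 2.* For $v\in X$, let $\sigma_v$ count the edges of $S$ from $v$ to $U$, so that $\sum_v\sigma_v\le Kn$. Select every $v\in X$ with $\sigma_v\ge(1-\delta)p|U|$. This uses at most $(1+o(1))K\ln n/(1-\delta)$ vertices.

*Step 3.* Select $s_1$ vertices of $U$ uniformly and independently. Let $X_1$ be the set of vertices of $X$ that were not selected in Step 2 and are not dominated by this sample in $G-S$. By (i), every $v\in X$ satisfies
$$\Pr(v\in X_1)\le(1-\delta p/2)^{s_1}\le n^{-\delta/17}.$$
All but $O(K\ln^3n)$ vertices of $X$ have $\sigma_v\le|U|/\ln^3n$, and these satisfy the stronger bound
$$\Pr(v\in X_1)\le\bigl(1-p+2/\ln^3n\bigr)^{s_1}\le2n^{-1/8}.$$
Therefore $\mathbb E|X_1|\le7Kn^{1/8}$ and $\mathbb E\sum_{v\in X_1}\sigma_v\le Kn^{1-\delta/17}$. By Markov's inequality, some sample gives both
$$|X_1|\le k\qquad\text{and}\qquad\sum_{v\in X_1}\sigma_v\le3Kn^{1-\delta/17}<\frac n{4h}.$$

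*Step 4.* By the last inequality, one of the blocks that (iii) provides for $X_1$ is joined to $X_1$ by no edge of $S$. Hence $s_2$ of its vertices dominate $X_1$ in $G-S$.

Together, the four steps give
$$\gamma(G-S)\le s_1+s_2+\Bigl(\frac{2-\varepsilon}{1-\varepsilon/4}+o(1)\Bigr)\ln n\,\ln\ln n.$$
The fraction is less than 2, so (9) yields $\gamma(G-S)<r$ for large $n$. Thus $\beta>Kn$. ∎

## 4 Integrality gap on weighted graphs

### 4.1 The original formulation

The definition of $\kappa(D,r)$ treats deleted whip edges as if they exposed the heaviest vertices outside $D$. A fractional solution can exploit this by paying only for edges at light vertices. The next theorem determines the order of the resulting loss.

**Theorem 4** *The following statements hold for weighted instances.*

(a) *Every instance satisfies $\beta\le2\sqrt2\,n\sqrt\lambda$.*

(b) *For every integer $k\ge1$ and even $t\ge8$, there is an instance with $n=2kt$ vertices and weights in $\{1,k\}$ such that $\lambda\le t^2/2$ and $\beta\ge nt/32$.*

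*Proof.* (a) If $\lambda=0$, then $\mathbf z=\mathbf0$ satisfies (1), so $\beta=0$. Otherwise, let $\mathbf z$ attain $\lambda$ and put $\theta=\sqrt{\lambda/2}\,/n$. Delete the edges with $z_e\ge\theta$, of which there are at most $n\sqrt{2\lambda}$. Let $D$ be a minimum weight dominating set of the remaining graph $G'$, and let $H$ be a whip of $D$ in $G'$. Then $\kappa(D,r)\le z(H)\le\sqrt{\lambda/2}$.

Choose $T\subseteq V\setminus D$ with $|T|=\kappa(D,r)$ and $W(D\cup T)\ge r$. Let $C\subseteq D$ be the set of neighbors of $T$ in $H$. Isolate $T\cup C$, which takes at most $2|T|n\le n\sqrt{2\lambda}$ further deletions. Every dominating set $D'$ of the resulting graph contains $T\cup C$. Since $C$ dominates $T$ in $G'$, the set $D'\setminus T$ dominates $G'$. Hence $W(D')\ge W(D)+W(T)\ge r$.

(b) Take the disjoint union of one *heavy* clique on $kt$ vertices of weight $k$ and $k$ *light* cliques, each on $t$ vertices of weight 1. Let $r=kt/2$. Put $z_e=1/k$ in the light cliques and $z_e=0$ elsewhere, so that $z(E)\le t^2/2$.

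A dominating set $D$ with $W(D)<r$ has fewer than $t/2$ heavy vertices and fewer than $kt/2$ light ones. Adding $t/2$ heavy vertices shows that $\kappa(D,r)\le t/2$. Every whip of $D$ has at least $kt/2$ light edges. Thus $\mathbf z$ satisfies (1).

To raise the domination number of a clique to $j$, every vertex must lose at least $j-1$ edges, because a vertex and its non-neighbors form a dominating set. After any feasible deletion, either the heavy clique has domination number at least $t/4$, or the domination numbers of the light cliques sum to at least $kt/4$. In both cases, at least $\frac{kt}2(\frac t4-1)\ge nt/32$ edges have been deleted. ∎

Fixing $k>8C$ and letting $t$ grow shows that, for any constant $C$, a bound $\beta\le C\lambda+o(n^2)$ fails on weighted graphs.

### 4.2 Weighted whip inequalities

Let $S$ be feasible and let $H$ be a whip of $D$. Then $D\cup\{v\notin D:H(v)\in S\}$ dominates $G-S$. Hence the *weighted whip inequalities*
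$$\sum_{v\notin D}w_vz_{H(v)}\ge r-W(D) \tag{10}$$
are valid for EBDP. They have the form of the Benders cuts used by Israeli and Wood (2002) for shortest path interdiction, and they are equivalent to (1) on unweighted graphs. Let $\lambda^+$ be the value of the relaxation after all inequalities (10) are added.

**Theorem 5** *Every weighted instance satisfies $\beta\le2\lambda^++5n^{3/2}\sqrt{\ln n}+6n$.*

*Proof.* We may assume $n\ge9$, since otherwise $m\le6n$. Let $\mathbf z$ attain $\lambda^+$, and put $q=\sqrt{(\ln n)/n}\le1/2$, $\mu=qn$ and $J=4n(\mu+1)$. If $\int(a-1)<J$, then (2) gives $m\le\lambda^++J/2$, which suffices.

Otherwise, order the vertices by nonincreasing weight. Let $P$ be the shortest initial segment over whose states the integral of $a-1$ is at least $J$. This integral is at most $J+n$. Let $\omega$ be the smallest weight in $P$. Put $y_v=1$ for $v\in P$. For $v\notin P$, let $y_v$ be the mass of the states of $v$ with $a\le\mu$.

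Form a random set $D$ by taking each vertex of $P$ with probability $1/2$ and each other vertex with probability $q$, independently. By Lemma 1 and (10),
$$r\le\mathbb E\Bigl[W(D)+\int_{M(D)}w_v\Bigr].$$
A state of a vertex in $P$ is missed with probability at most
$$\tfrac12(1-q)^{a-1}\le\tfrac12-\frac{a-1}{4n},$$
by convexity and $(1-q)^n\le1/2$. So $P$ contributes at most $W(P)-\omega(\mu+1)$ to the expectation. A vertex $v\notin P$ contributes at most $q\omega+w_vy_v+\omega/n$, because $(1-q)^\mu\le1/n$. Summing gives $r\le\sum_vw_vy_v$. Moreover, by (2),
$$\sum_vd(v)y_v\le2\lambda^++(J+n)+n\mu.$$

The linear program $\min\{\sum_vd(v)y'_v:\sum_vw_vy'_v\ge r,\ \mathbf y'\in[0,1]^V\}$ has an optimal solution with at most one fractional coordinate. Rounding it up gives a set $R$ with $W(R)\ge r$ and $\sum_{v\in R}d(v)\le2\lambda^++5n\mu+6n$. Isolating $R$ is a feasible solution. ∎

## 5 Results for uniform random graphs

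We now turn to the random graph model used in the experiments of Mahdavi Pajouh et al. (2015).

**Theorem 6** *Fix $\rho\in(0,1)$ and $\varepsilon>0$. Let $G$ be the unweighted random graph $G(n,p)$ with $np\to\infty$, and let $r=\lceil\rho n\rceil$. With probability tending to one, the following statements hold.*

(a) *$\beta=(2\rho-\rho^2+o(1))m$ and $\lambda=(\rho+o(1))m$.*

(b) *Suppose a branch-and-cut tree branches on single variables and uses only whip inequalities and variable bounds. If every leaf relaxation is infeasible or has value at least $(\rho+\varepsilon)m$, then the tree has $(np)^{\Omega(n)}$ nodes.*

*Proof.* (a) Let $\eta=(np)^{-1/3}$. By the Chernoff bound, the number of edges inside a given vertex set differs from its mean by more than $\eta pn^2$ with probability $\exp(-\Omega(\eta^2pn^2))=o(2^{-n})$. So, with probability tending to one, $m\sim pn^2/2$ and
$$\iota(k)=\bigl(1-(1-k/n)^2\bigr)m+o(m)$$
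uniformly in $k$. The main term is concave in $k$, so $\hat\iota(r)=\rho m+o(m)$. Since $m/n\to\infty$, we have $\Lambda=o(m)$, and Theorem 1 gives (a).

(b) Choose a constant $\delta>0$ with $\rho<1-\delta$ and $\delta+\rho/(1-\delta)<\rho+\varepsilon$. Put $i=\lfloor\delta n\rfloor$ and $j=\lfloor\delta m\rfloor$. Consider a node at which at most $i$ variables are fixed to 0 and at most $j$ are fixed to 1. Give every free variable the value $\zeta=r/(n-i)\le1$. Each whip then satisfies
$$z(H)\ge\zeta(n-|D|-i)\ge r-|D|,$$
and $z(E)\le j+\zeta m<(\rho+\varepsilon)m$ for large $n$. Such a node cannot be a leaf. Hence every sequence of $i$ zero-branches and $j$ one-branches leads to a node of the tree. There are $\binom{i+j}{i}\ge(j/i)^i=(np)^{\Omega(n)}$ such sequences. ∎

By part (a), the relative gap $(\beta-\lambda)/\beta$ tends to $(1-\rho)/(2-\rho)$. Table 1 places this limit beside the gaps reported by Mahdavi Pajouh et al. (2015, Table 1). The comparison is only illustrative, since their graphs are small and their gaps were measured against the best solution found after an hour of search.

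**Table 1:** Limiting and reported gaps (%) for unweighted random graphs, with $\rho=r/25$.

| | $r=8$ | $r=12$ | $r=16$ | $r=20$ |
|---|---|---|---|---|
| Limit $(1-\rho)/(2-\rho)$ | 40 | 34 | 26 | 17 |
| Reported, $n=25$, $p=0.5$ | 41 | 40 | 33 | 18 |
| Reported, $n=25$, $p=0.7$ | 50 | 42 | 32 | 19 |
| Reported, $n=25$, $p=0.9$ | 52 | 44 | 34 | 19 |

## 6 Conclusion

On unweighted graphs, the whip relaxation of EBDP loses at most a factor 2 plus $(2+o(1))n\ln\ln n$ edges, and each of these losses is unavoidable. With weights, the optimum can have order $n\sqrt\lambda$, and the weighted whip inequalities restore the factor 2 up to a subquadratic additive term. On the random instances of Theorem 6, a constant relative gap remains after all whip inequalities are added, so better separation alone cannot remove it.

We have not determined the optimal additive term in Theorem 5. Another direction is suggested by Theorem 1: since $m-\iota(r)$ is the largest number of edges spanned by $n-r$ vertices, bounds for the densest $k$-subgraph problem may give stronger algorithms for dense unweighted instances.

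## Appendix

**Proof of Claim 1**

Let $N$ count the $s$-subsets of $Z$ that dominate $X$, so that $\mathbb EN=\binom hs(1-\alpha)^{|X|}$. If two $s$-subsets share $j$ vertices, then a given vertex of $X$ has a neighbor in each of them with probability
$$(1-\alpha)^2+\alpha^2(\alpha^{-j/s}-1)\le(1-\alpha)^2+\frac js\,\alpha(1-\alpha)\le(1-\alpha)^2\exp\Bigl(\frac{j\alpha}{s(1-\alpha)}\Bigr).$$
The first inequality uses the convexity of $\alpha^{-u}$ for $u\in[0,1]$. By the hypothesis, both subsets dominate $X$ with probability at most $(1-\alpha)^{2|X|}(h/s^2)^j$.

Two independent uniformly random $s$-subsets of $Z$ share exactly $j$ vertices with probability at most $\binom sj(s/h)^j\le(s^2/h)^j/j!$. Therefore
$$\frac{\mathbb E[N^2]}{(\mathbb EN)^2}\le\sum_{j\ge0}\frac1{j!}=e.$$
The Cauchy–Schwarz inequality gives $\Pr(N>0)\ge(\mathbb EN)^2/\mathbb E[N^2]\ge1/e$. ∎
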